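\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,algorithm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\F{\mathcal{F}}
\def\Len{\mathcal{L}}
\def\Tr{\mathcal{T}}
\def\e{\mathrm{e}}

\title{Sequential Principal Curves without Randomization:\\ Fast Updates and the Exact Price in Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal curve summarizes a cloud of points by a curve of prescribed length. For data streams, the published regret bounds require a search through exponentially many polygonal lines, and they require the chosen line to be random and hidden from the data. We remove both requirements and determine how much extra length a deterministic learner needs. In every fixed dimension, we give a deterministic algorithm with polylogarithmic amortized time per observation whose regret against all curves of length $L$ is \emph{bounded uniformly in the horizon}. Its curve at time $t$ has length $\mathcal{O}(L\sqrt{\ln t})$, and this factor is optimal. More generally, with curves of length $\alpha L$, the best deterministic regret over $T$ rounds is $T\e^{-\Theta(\alpha^2)}$ up to an additive constant, and the best ratio of cumulative losses is $1+\Theta(\alpha^{-2})$. The proofs rest on a sharp substitute for Jensen's inequality for curves, derived from the analyst's traveling salesman theorem.
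\end{abstract}

\section{Introduction}

The first principal component describes a data set by a straight line. Principal curves allow this line to bend, which suits data gathered along roads, faults or trajectories. Such data often arrive as a stream. One then wants to keep a single curve, revise it cheaply after each observation, and be sure that it does as well as the best curve chosen in hindsight. This paper determines how long such a curve must be.

\subsection{Earlier works on principal curves}

\citet{HS} defined principal curves by self-consistency. \citet{KKLZ} replaced this condition by least squares under a length constraint, and obtained an excess risk of order $n^{-1/3}$ from $n$ independent observations. \citet{SK} constrained the total turn instead, \citet{BF} selected the length and the number of segments by penalization, and \citet{DF} described the minimizers. The algorithms used in practice only seek local optima \citep{GZ}.

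The sequential problem is due to \citet{GL}. They run a perturbed leader algorithm on the set of polygonal lines with at most $p$ segments, length at most $L$ and vertices on a lattice. For any sequence fixed in advance, the expected regret is $\mathcal{O}(\sqrt T)$. Each round examines all $N$ such lines, and $N$ is exponential in $p$. They also propose a local search, with regret $\mathcal{O}(N^{1/2}T^{3/4})$. In that bound, however, the proportion of rounds which use the exhaustive search tends to one.

For the related problem of online $k$-means, \citet{CGKR} show that following the leader has linear regret, and give evidence that efficient algorithms require a relaxed benchmark; see also \citet{HGKP} for $k$-median. \citet{LSS}, building on \citet{Mey}, obtain fast updates by opening extra centers. Granting the learner more resources than its competitor goes back to \citet{ST}.

\subsection{Motivation}

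The work of \citet{GL} raises two questions. Can a learner which \emph{only} makes cheap updates compete with the globally best curve? And can it do so without hidden randomness? The second question matters because a summary is meant to be displayed. Once a route is published, the next passenger may react to it, and a bound in expectation over the route no longer applies.

Deterministic learners usually fail on nonconvex problems when confined to the comparison class \citep[Chapter 4]{CBL}. One might expect that doubling the length would repair this. We show that no constant factor does, and that the right factor is $\sqrt{\ln T}$. At that length both questions have a positive answer: one deterministic algorithm has polylogarithmic update time and bounded regret against \emph{all} curves of length $L$, with no lattice and no bound on their number of segments. We know of no earlier regret bound for principal curves with updates this fast, and of no earlier lower bound on the length.

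The square root has a simple origin. Suppose that a straight line must be brought closer, by a fraction $q$, to every point at distance $R$ from it. Spikes of height $qR$ at spacing $\sqrt q R$ achieve this, and cost $\sqrt q$ per unit of length. A competitor can gain a constant fraction at any one of $J$ scales. A learner which does not know the scale must therefore gain a fraction $q\approx1/J$ at each of them, for a total cost $J\cdot J^{-1/2}$. The main work is to show that nothing worse happens around a rough curve.

Several ingredients are borrowed. We forget observations by draining credits, as in the algorithms of \citet{MG} and \citet{You}. Our skeleton passes through small, well separated balls, a device familiar from facility location \citep{MP}. Completing such a skeleton by detours is standard for tours with neighborhoods \citep[see][]{DT}, and \citet{DF} attach small crosses to a principal curve to lower its loss. The cost of our detours is controlled by the theorem of \citet{Jon} and \citet{Oki}.

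The results are theoretical. Our constants are large and grow at least exponentially with the dimension, the number of segments grows with time, and we report no experiments.

Section~\ref{sec:notation} sets the notation and states the algorithm. Section~\ref{sec:regret} gives the upper and lower regret bounds. Section~\ref{sec:impl} describes the construction of the curve and its computational cost. All proofs are in Section~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

Fix $d\geq2$. After rescaling, the observations $x_1,x_2,\dots$ lie in $[0,1]^d$, and the reference length is $L\geq1$. The letters $c,C,C'$ denote positive constants which depend only on $d$ and may change from line to line. For a curve or a compact set $\f$ in $\R^d$, let $D(\f,x)$ be its Euclidean distance to $x$, and let $\Delta(\f,x)=D(\f,x)^2$. We write $\Len(\f)$ for the length of a curve, and $\F_L$ for the set of all curves with $\Len(\f)\leq L$.

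Each $\f\in\F_L$ is parameterized as a $1$-Lipschitz map on $[0,L]$. Hence, for every point $z$ of $\f$ and every $h>0$,
\begin{equation}\label{eq:time}
\f\text{ spends time at least }\min(L,h)\text{ within distance }h\text{ of }z.
\end{equation}

At round $t$, a deterministic learner outputs a curve $\hat\f_t$ which is a function of $x_1,\dots,x_{t-1}$. It then observes $x_t$ and loses $\Delta(\hat\f_t,x_t)$. Its regret is
\[
\sum_{t=1}^T\Delta(\hat\f_t,x_t)-S_T,\qquad\text{where}\quad S_T=\inf_{\f\in\F_L}\sum_{t=1}^T\Delta(\f,x_t).
\]

A dyadic cube is a set $P=2^n(m+[0,1)^d)$ with $n\in\mathbb Z$ and $m\in\mathbb Z^d$. Its side is $|P|$, and $kP$ is the closed concentric cube of side $k|P|$.

Our learner stores \emph{records}, which are pairs $(x,\rho)$ with $x\in[0,1]^d$ and $0<\rho\leq\sqrt d$. The \emph{block} of a record is the dyadic cube containing $x$ whose side $R$ satisfies $R\leq\rho<2R$. For a parameter $J\geq4$, put
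\[
\lambda(\rho)=2+\ln\frac{\sqrt d}{\rho},\qquad
\gamma(\rho)=\frac{\rho}{\lambda(\rho)^2},\qquad
u_J(\rho)=\rho-\min\Big(\frac\rho J,\,2^{-J}\Big).
\]
The function $\gamma$ is increasing, $\gamma(\rho)\leq\rho/4$, and $u_J(\rho)\geq3\rho/4$. A curve $\g$ \emph{serves} the record $(x,\rho)$ if $D(\g,x)\leq\rho-\gamma(\rho)$. The geometric core of the paper is the following statement.

\begin{prop}\label{prop:main}
There is a constant $C_\star$, depending only on $d$, with the following property. Given $J\geq4$ and finitely many records $(x_i,\rho_i)$, the construction of Section~\ref{sec:impl} yields weights $\nu_i\geq0$ and a polygonal line $\g$ which passes through the origin and serves every record. Moreover, for all $L\geq1$ and all $\f\in\F_L$,
\begin{equation}\label{eq:main}
\Len(\g)\leq C_\star\sqrt J\,L+\sum_i\nu_i\big(D(\f,x_i)-u_J(\rho_i)\big).
\end{equation}
\end{prop}

Thus either $\g$ is short, or the weights point to observations on which every competitor also does badly. Those observations can be forgotten at no cost. This is the principle of Algorithm~\ref{alg}.

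\begin{algorithm}[ht]
\caption{Deterministic sequential principal curves}\label{alg}
\textbf{Input:} $L\geq1$ and a nondecreasing sequence $J_t\geq4$. The memory is initially empty.

\textbf{For} $t=1,2,\dots$
\begin{enumerate}
\item Let $(\g,\nu)$ be given by Proposition~\ref{prop:main} for the records in memory and $J=J_t$.
\item \textbf{While} $\Len(\g)>C_\star\sqrt{J_t}L$: decrease the credits of all records $(x_s,\rho_s)$ simultaneously, at rates $\nu_s/u_s$, until one of them reaches zero. Delete the records with no credit and update $(\g,\nu)$.
\item Output $\hat\f_t=\g$ and receive $x_t$.
\item Let $\rho_t$ be the minimum of $\sqrt d$ and of the numbers $\|x_t-x_s\|+\rho_s-\gamma(\rho_s)$, over the records in memory whose block contains $x_t$. Put $u_t=u_{J_t}(\rho_t)$.
\item If $\rho_t\geq\delta_t:=1/(\sqrt t\,\ln(t+2))$, store $(x_t,\rho_t)$ with credit $1$.
\end{enumerate}
\end{algorithm}

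\section{Regret bounds for deterministic learning of principal curves}\label{sec:regret}

The upper bounds hold for every individual sequence. In particular, $x_t$ may be chosen after seeing $\hat\f_t$.

\begin{theo}\label{thm:upper}
For every sequence in $[0,1]^d$ and every $T$, Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item[(i)] If $J_t=2+2\lceil\log_2(t+1)\rceil$, then $\Len(\hat\f_t)\leq CL\sqrt{\ln(t+1)}$ for all $t$, and
\[
\sum_{t=1}^T\Delta(\hat\f_t,x_t)\leq S_T+CL.
\]
\item[(ii)] If $\alpha\geq2C_\star$ and $J_t=(\alpha/C_\star)^2$, then $\Len(\hat\f_t)\leq\alpha L$ for all $t$, and
\[
\sum_{t=1}^T\Delta(\hat\f_t,x_t)\leq S_T+CL+C\min\Big(\frac{S_T}{\alpha^2},\;T\e^{-c\alpha^2}\Big).
\]
\end{enumerate}
\end{theo}

Both terms of the minimum depend on $\alpha$ in the best possible way, whatever the computing time allowed.

\begin{theo}\label{thm:lower}
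Let $\alpha\geq1$. For every deterministic learner whose curves have length at most $\alpha L$, there is a sequence such that, for all $T$,
\[
\sum_{t=1}^T\Delta(\hat\f_t,x_t)\geq\Big(1+\frac{c}{\alpha^2}\Big)S_T+\frac{T}{L^2}\,\e^{-C\alpha^2}.
\]
This remains true if the infimum defining $S_T$ is restricted to polygonal lines with fewer than $4L$ segments.
\end{theo}

For $L=1$, competitors with three segments suffice. The theorem applies to any deterministic batch method rerun after each observation, including an exact solver. Its proof also covers randomized learners when the data may depend on the displayed curve. Together, the two theorems give the following.

\begin{coro}\label{cor:minimax}
Let $R_T(\alpha)$ be the minimax regret of deterministic learners using curves of length at most $\alpha L$. For $\alpha\geq2C_\star$,
\[
L^{-2}\,T\e^{-C\alpha^2}\leq R_T(\alpha)\leq CL+CT\e^{-c\alpha^2}.
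\]
\end{coro}

Fix $d$ and $L$, and let $\alpha$ depend on $T$. Sublinear regret is then possible if and only if $\alpha\to\infty$. Regret $\mathcal{O}(T^{1-\eta})$, for any fixed $\eta>0$, requires $\alpha=\Omega(\sqrt{\ln T})$. A large enough multiple of $\sqrt{\ln T}$ already gives bounded regret.

\citet{GL} start from a Gibbs quasi-posterior on curves. For a convex loss, Jensen's inequality would let one replace such a distribution by its mean. Proposition~\ref{prop:main} supplies a substitute for the mean.

\begin{coro}\label{cor:jensen}
Let $\pi$ be a probability distribution on $\F_L$, and put $\bar\Delta(x)=\int\Delta(\f,x)\,\pi(\mathrm d\f)$. For every $\alpha\geq2C_\star$, there is a curve $\g\in\F_{\alpha L}$ such that
\[
\Delta(\g,x)\leq\bar\Delta(x)+C\min\big(\alpha^{-2}\bar\Delta(x),\,\e^{-c\alpha^2}\big)\qquad\text{for all }x\in[0,1]^d.
\]
\end{coro}

Inequality \eqref{eq:lower} below shows that the dependence on $\alpha$ is sharp here too.

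\section{Implementation}\label{sec:impl}

We now construct the curve and the weights of Proposition~\ref{prop:main}. If there is no record, $\g$ is the origin. Otherwise, put $C_1=16\sqrt d$, let $K$ be the least power of two with $K\geq112C_1$, and put $\epsilon=10^{-4}/K$ and $M=4d/\epsilon$. All ties are broken by fixed rules.

\medskip\noindent\textbf{Skeleton.}
A block $Q$ is a \emph{leaf} if $15Q$ contains no smaller block. We \emph{mark} one record in each leaf. Let $Z$ be the set of centers of the leaves, and let $\Tr$ be a spanning tree of $Z$ whose length is at most twice the minimum.

For each power of two $R$, consider the largest dyadic cubes of diameter at most $\epsilon R/J$. Let $Z_R$ consist of the lexicographically first point of $Z$ in each such cube that meets $Z$. Every point of $Z$ is within $\epsilon R/J$ of $Z_R$.

\medskip\noindent\textbf{Deficits.}
The next three steps are carried out separately for each block $Q$. Let $R=|Q|$. The \emph{foot} $y$ of a record $(x,\rho)$ of $Q$ is a point of $Z_R$ nearest to $x$, and we put $r=\|x-y\|$. If $r\leq\rho-\gamma(\rho)$, the skeleton serves the record. Otherwise the record is \emph{pending}. Its \emph{deficit} is
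\[
a=r-\rho+\gamma(\rho)+\rho/J,
\]
and its \emph{width} $w$ is the least power of two with $w^2\geq aR$.

Passing repeatedly from a block $Q'$ to a smaller block in $15Q'$, one reaches a leaf whose center is within $15\sqrt dR$ of the center of $Q$. Hence pending records satisfy
\begin{equation}\label{eq:ranges}
\tfrac34R\leq r\leq C_1R,\qquad \frac RJ\leq a\leq r,\qquad aR\leq w^2<4aR,\qquad \frac{R}{\sqrt J}\leq w\leq\frac{KR}4.
\end{equation}

\noindent\textbf{Tufts.}
Let $P$ be a dyadic cube which meets $Z_R$. Its \emph{ends} are two points of $Z_R\cap3P$ at maximal distance from each other. Its \emph{thickness} $b_R(P)$ is the largest distance from a point of $Z_R\cap3P$ to the segment joining the ends. There is one exception: if $Z_R$ misses $7P\setminus3P$, we call $P$ \emph{isolated} and set $b_R(P)=3\sqrt d|P|$.

A \emph{tuft} of size $\sigma$ at a point $v$ is a closed polygonal line through $v$ which passes within $\sigma/M$ of every point of the ball $B(v,M\sigma)$. We use scaled copies of one fixed tuft, so a tuft has at most $C$ segments and length at most $C\sigma$. To \emph{plant} $P$ means to attach, at each of its ends, a tuft of size
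\[
\sigma=\max\big(b_R(P),\,\epsilon|P|^2/R\big).
\]

\noindent\textbf{Rough and smooth records.}
A pending record is \emph{rough} if its foot lies in a dyadic cube $P$ with
\begin{equation}\label{eq:rough}
w\leq|P|\leq KR\qquad\text{and}\qquad b_R(P)\geq\epsilon|P|^2/R.
\end{equation}
For each rough record we plant one such cube. A block plants any given cube at most once.

The other pending records are \emph{smooth}. For each width $w$, choose a maximal family of smooth records of $Q$ with that width whose feet are pairwise at distance at least $w$. These records are the \emph{representatives}. For each of them, we plant the dyadic cube of side $w$ which contains its foot. The resulting tufts have size $\epsilon w^2/R\leq a$.

\medskip\noindent\textbf{Output.}
The curve $\g$ walks around $\Tr$, runs through every tuft, and makes one return trip to the origin. A record has weight $C_2\sqrt J$ if it is marked, plus $C_3$ if it is a representative. The constants $C_2$ and $C_3$ are fixed in the proof of Proposition~\ref{prop:main}.

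\medskip
The tufts and weights of a block depend only on its surroundings at its own scale, which makes updates cheap. We count operations on real numbers, including square roots, logarithms and integer parts. The curve is a linked structure which is edited in place.

\begin{theo}\label{thm:time}
With either choice of $J_t$ in Theorem~\ref{thm:upper}, the first $T$ rounds of Algorithm~\ref{alg} can be carried out deterministically in $T\,(J_T\ln(T+2))^{\mathcal{O}(d)}$ operations. The number of records in memory at round $t$, and the number of segments of $\hat\f_t$, are at most $L\sqrt t\,(J_t\ln(t+2))^{\mathcal{O}(d)}$. Both bounds omit a factor depending only on $d$.
\end{theo}

In case (i), the amortized time per observation is therefore $(\ln T)^{\mathcal{O}(d)}$, whatever the value of $L$.

\section{Proofs}\label{sec:proofs}

We first prove Proposition~\ref{prop:main} through five lemmas, and then the results of Sections~\ref{sec:regret} and~\ref{sec:impl}. Until the proposition is proved, fix $\f\in\F_L$ and a nonempty list of records. Write $u=u_J(\rho)$, and let $\Lambda$ be one plus the length of $\Tr$.

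\begin{lem}\label{lem:serve}
The curve $\g$ serves every record.
\end{lem}
\begin{proof}
Take a pending record. Its block plants a cube $P$ with $y\in3P$ and $w\leq|P|\leq KR$. For a smooth record, this follows from the maximality of the family of representatives. Let $v_\pm$ be the ends of $P$ and $\sigma$ the size of its tufts. Some point $m$ of the segment $[v_-,v_+]$ satisfies $\|x-m\|\leq r+b_R(P)$, and
\[
\min_\pm\|x-v_\pm\|^2\leq\|x-m\|^2+\tfrac14\|v_+-v_-\|^2\leq(r+b_R(P))^2+\tfrac94d|P|^2.
\]
We have $r\geq3R/4$, $r\leq\rho-\gamma(\rho)+a$ and $a\leq|P|^2/R\leq\sigma/\epsilon$. So one end $v$ satisfies
\[
\|x-v\|\leq r+b_R(P)+\frac{3d|P|^2}{2R}\leq\rho-\gamma(\rho)+(M-1)\sigma.
\]
If $\|x-v\|\geq M\sigma$, the tuft at $v$ passes within $\|x-v\|-M\sigma+\sigma/M\leq\rho-\gamma(\rho)$ of $x$. Otherwise it passes within $\sigma/M\leq3\sqrt dKR/M\leq3R/4\leq\rho-\gamma(\rho)$ of $x$.
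\end{proof}

\begin{lem}\label{lem:skeleton}
Let $E$ be the sum of $D(\f,x)-u$ over the marked records. Then $\Lambda\leq CL+C'E$.
\end{lem}
\begin{proof}
All sums run over the marked records, and $R$ denotes the side of the corresponding leaf. Two leaves of sides $R>R'$ are at distance at least $7R$, so their balls $B(x,4R)$ and $B(x',4R')$ are disjoint. The balls belonging to leaves of equal side have bounded overlap. By \eqref{eq:time}, $\f$ spends time at least $c(4R-D(\f,x))$ in $B(x,4R)$. Hence $\sum(4R-D(\f,x))\leq CL$. Since $u<2R$, we get
\[
2\sum R\leq CL+E,\qquad\sum D(\f,x)\leq E+2\sum R.
\]
Adding return trips from $\f$ to the points of $Z$ gives a curve through $Z$ of length at most $L+2\sum(D(\f,x)+\sqrt dR)$. This bounds the length of a minimum spanning tree of $Z$, and the lemma follows.
\end{proof}

We use the following half of the analyst's traveling salesman theorem, due to \citet{Jon} for $d=2$ and to \citet{Oki} for all $d$. \emph{Let $\Gamma\subset\R^d$ be a compact connected set of finite length. For a dyadic cube $P$, let $\omega(P)$ be the least number such that $\Gamma\cap3P$ lies within distance $\omega(P)$ of a line. Then}
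\begin{equation}\label{eq:jones}
\sum_P\frac{\omega(P)^2}{|P|}\leq C\,\mathcal H^1(\Gamma).
\end{equation}

\begin{lem}\label{lem:rough}
The tufts planted for rough records have total length at most $C\sqrt J\Lambda$.
\end{lem}
\begin{proof}
For each cube $P$ planted for a rough record, let $b(P)$ be the largest thickness $b_R(P)$ among the blocks which plant it in this way. We first show that
\begin{equation}\label{eq:carleson}
\sum_Pb(P)^2/|P|\leq C\Lambda.
\end{equation}

Apply \eqref{eq:jones} with $\Gamma=\Tr$, and suppose that $P$ is not isolated. A point $v\in Z_R\cap3P$ projects orthogonally to a point $m$ of the segment joining the ends, because the ends realize the diameter $h$ of this set. Both $v$ and $m$ lie within $\omega(P)$ of a line $\ell$. So the component of $v-m$ orthogonal to $\ell$ is at most $2\omega(P)$. If $h>0$, the sine of the angle between the segment and $\ell$ is at most $2\omega(P)/h$. As $\|v-m\|\leq h$, the component of $v-m$ along $\ell$ is also at most $2\omega(P)$. Thus $b_R(P)\leq4\omega(P)$, and these cubes contribute at most $C\Lambda$ to \eqref{eq:carleson}.

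If $P$ is isolated, then $\epsilon R/J\leq|P|/4$ gives
\[
|P|/4\leq D(Z,\cdot)\leq4\sqrt d|P|\qquad\text{on the shell }6P\setminus4P.
\]
A point therefore belongs to at most $C$ such shells. Unless $Z\subset6P$, the tree crosses the shell and has length at least $|P|$ in it. The cubes with $Z\subset6P$ number at most $C$ for each side, and their sides are at most $K\sqrt d$. So the isolated cubes satisfy $\sum|P|\leq C\Lambda$, which proves \eqref{eq:carleson}.

By \eqref{eq:ranges} and \eqref{eq:rough}, a block which plants $P$ for a rough record has side
\[
\epsilon|P|^2/b(P)\leq R\leq\sqrt J|P|.
\]
An interval whose endpoints have ratio $\theta\geq1$ contains at most $1+\log_2\theta\leq2\theta$ powers of two. For each side $R$, at most $C$ blocks are within $C_1R$ of $P$, since $|P|\leq KR$. So $P$ is planted in this way at most $C\sqrt J\,b(P)/|P|$ times, each time at cost at most $Cb(P)$. We conclude by \eqref{eq:carleson}.
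\end{proof}

Near the foot of a smooth record, the set $Z_R$ is much less curved than a sphere of radius $r$.

\begin{lem}\label{lem:tangent}
For every smooth record there is a line $\ell$ through its foot $y$ such that
\[
\angle(v-y,\ell)\leq\frac{\|v-y\|}{20KR}\leq\frac1{80}
\qquad\text{for all }v\in Z_R\text{ with }w\leq\|v-y\|\leq\frac{KR}4.
\]
\end{lem}
\begin{proof}
For a power of two $s\in[w,KR]$, let $P_s$ be the dyadic cube of side $s$ containing $y$. Then $b_R(P_s)<\epsilon s^2/R\leq s$, which has two consequences.

First, $Z_R\cap3P_s$ lies within $2\epsilon s^2/R$ of a line $\ell_s$ through $y$. If a point $v$ of this set has $\|v-y\|\geq s/8$, then $\angle(v-y,\ell_s)\leq26\epsilon s/R$.

Second, $P_s$ is not isolated, so $Z_R$ has a point in $7P_s\setminus3P_s$. This point is at distance at least $s$ from $y$, and lies in both $3P_{4s}$ and $3P_{8s}$. Hence $\angle(\ell_{4s},\ell_{8s})\leq312\epsilon s/R$ whenever $8s\leq KR$.

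Take $\ell=\ell_{4w}$. Summing the last bound gives $\angle(\ell,\ell_s)\leq78\epsilon s/R$ for $4w\leq s\leq KR$. Given $v$, let $s$ be the least power of two with $s\geq\max(4w,\|v-y\|)$. Then $s\leq4\|v-y\|\leq KR$, and
\[
\angle(v-y,\ell)\leq104\epsilon s/R\leq500\epsilon\|v-y\|/R.\qedhere
\]
\end{proof}

Put $H(z)=D(Z,z)$. We say that a representative \emph{sees} a point $z\in\R^d$ if
\[
a/8\leq H(z)\leq3r\qquad\text{and}\qquad\|x-z\|\leq r+H(z).
\]
The next lemma limits the number of representatives which one piece of a competitor can help.

\begin{lem}\label{lem:count}
Every point $z$ is seen by at most $C\sqrt J$ representatives.
\end{lem}
\begin{proof}
Write $H=H(z)$. Fix a block, of side $R$, and a width $w$, and consider the corresponding representatives which see $z$. Let $v$ be a point of $Z_R$ nearest to $z$. Then $\|v-z\|\leq H+\epsilon R/J\leq3H$, so $\|x-v\|\leq r+4H$. With $s=\|y-v\|$, we obtain
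\begin{equation}\label{eq:see}
\|x-v\|^2\leq r^2+56rH,\qquad s\leq14r\leq KR/8,\qquad w^2\leq32RH.
\end{equation}
Any two of the feet are thus at a distance between $w$ and $KR/4$. Call a representative \emph{near} if $s^2\leq KRH$, and \emph{far} otherwise.

\emph{Near representatives.} By Lemma~\ref{lem:tangent}, the difference of two feet makes an angle at most $1/80$ with the lines of both. So all these differences make an angle at most $3/80$ with one fixed line, and the projections of the feet on that line are $w/2$-separated. The number of near representatives is therefore at most $C(1+\sqrt{RH}/w)\leq C'\sqrt{RH}/w$.

\emph{Far representatives.} These have $s\geq w$. We claim that the feet $y,y'$ of two of them satisfy
\[
\tau:=\|y-y'\|>\min(s,s')/10.
\]
Suppose not. Since $\langle y'-y,v-y\rangle+\langle y-y',v-y'\rangle=\tau^2>0$, we may assume that the first term is positive. The unit vectors $\xi=(y'-y)/\tau$ and $\xi'=(v-y)/s$ then have a positive inner product. By Lemma~\ref{lem:tangent}, both make an angle at most $s/(20KR)$ with the line through $y$. Hence $\|\xi-\xi'\|\leq s/(10KR)$. Since $y$ is a point of $Z_R$ nearest to $x$, we have $\|x-y'\|\geq r$, that is, $2\langle x-y,\xi\rangle\leq\tau$. It follows that
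\[
2\langle x-y,\xi'\rangle\leq\tau+\frac{rs}{5KR}\leq\frac s2,
\]
and so
\[
\|x-v\|^2=r^2+s^2-2s\langle x-y,\xi'\rangle\geq r^2+\frac{s^2}2>r^2+56rH.
\]
This contradicts \eqref{eq:see} and proves the claim. Each annulus $2^n\leq s<2^{n+1}$ therefore contains at most $C$ far feet. As $w\leq s\leq KR$, there are at most $C\ln J$ far representatives.

\emph{Summation.} A block with a representative which sees $z$ has side $R\in[H/(3C_1),8JH]$ and lies within $4C_1R$ of $z$. So there are at most $C$ such blocks for each side, at most $C\ln J$ sides, and at most $C\ln J$ widths for each block. Summing over powers of two, the total is at most
\[
C\sum_{R\geq H/(3C_1)}\ \sum_{w\geq R/\sqrt J}\frac{\sqrt{RH}}{w}+C(\ln J)^3\leq C'\sqrt J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:serve}, only \eqref{eq:main} remains to be proved. Let $A$ be the set of representatives, and let $\Sigma=\sum_Aa$. By construction and Lemma~\ref{lem:rough},
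\begin{equation}\label{eq:len}
\Len(\g)\leq C\sqrt J\Lambda+C\Sigma.
\end{equation}
We bound $\Sigma$ by means of the identity
\begin{equation}\label{eq:split}
a=\big(D(\f,x)-u\big)+\big(r-D(\f,x)\big)+\Big(\gamma(\rho)+\frac\rho J-\min\Big(\frac\rho J,2^{-J}\Big)\Big).
\end{equation}

Consider the last term. Fix a side $R$ and a width $w$. A ball of radius $w$ contains the feet of at most $C$ representatives with these parameters, and $C\Lambda/w$ such balls cover $\Tr$. Summing over $w\geq R/\sqrt J$, at most $C\sqrt J\Lambda/R$ representatives have a block of side $R$. The last terms of \eqref{eq:split} therefore add up to at most
\[
C\sqrt J\Lambda\sum_{R\leq\sqrt d}\Big(\frac1{\lambda(R)^2}+\frac{\mathbf 1\{2R>2^{-J}\}}J\Big)\leq C'\sqrt J\Lambda.
\]

Consider now the middle term. The representatives with $r-D(\f,x)\leq a/2$ contribute at most $\Sigma/2$. For any other one, let $z_0$ be a point of $\f$ nearest to $x$. We have $D(Z_R,z_0)\geq r-D(\f,x)$ and $\epsilon R/J\leq a/4$, so
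\[
\frac a4\leq\frac{r-D(\f,x)}2\leq H(z_0)\leq2r.
\]
This representative sees every point within $H(z_0)/2$ of $z_0$. By \eqref{eq:time}, it sees $\f(t)$ for a set of parameters $t$ of measure at least $c(r-D(\f,x))$. Integrating Lemma~\ref{lem:count} over $t\in[0,L]$ shows that these representatives contribute at most $C\sqrt JL$.

Summing \eqref{eq:split} over $A$ now gives
\[
\Sigma\leq2\sum_A\big(D(\f,x)-u\big)+C\sqrt J(L+\Lambda).
\]
We insert this in \eqref{eq:len} and apply Lemma~\ref{lem:skeleton}. For constants depending only on $d$, the result is
\[
\Len(\g)\leq C_\star\sqrt JL+C_2\sqrt J\,E+C_3\sum_A\big(D(\f,x)-u\big),
\]
which is \eqref{eq:main}.
\end{proof}

We turn to the analysis of the algorithm.

\begin{lem}\label{lem:packing}
At any time, at most $C\lambda(R)^{2d+2}$ records in memory share a given block of side $R$.
\end{lem}
\begin{proof}
Let $s<t$ be the indices of two such records. The first was in memory at round $t$, and its block contains $x_t$. So $\rho_t\leq\|x_t-x_s\|+\rho_s-\gamma(\rho_s)$, which implies
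\[
\|x_t-x_s\|+|\rho_t-\rho_s|\geq\gamma(R).
\]
The records are thus $\gamma(R)/2$-separated points of a cube of side $R$ in $\R^{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\f\in\F_L$. Since $J_t$ is nondecreasing, $u_s\leq u_{J_t}(\rho_s)$ for $s\leq t$. At each pass through the loop, \eqref{eq:main} therefore gives
\[
\sum_s\nu_s\big(D(\f,x_s)-u_s\big)>0.
\]
In particular some weight is positive, so each pass deletes a record. Hence the loop ends, and the bounds on the length hold. The inequality $D^2-u^2\geq2u(D-u)$ shows moreover that, at each pass,
\[
\sum_s\frac{\nu_s}{u_s}\big(u_s^2-\Delta(\f,x_s)\big)\leq0.
\]
Multiply this by the duration of the pass, and add over all passes. If $q_s\in[0,1]$ is the credit of record $s$ after round $T$, we obtain
\[
\sum_{s\text{ ever stored}}(1-q_s)\big(u_s^2-\Delta(\f,x_s)\big)\leq0.
\]
Deleted records have $q_s=0$, and observations which were never stored have $u_t\leq\delta_t$. Consequently
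\[
\sum_{t=1}^T\big(u_t^2-\Delta(\f,x_t)\big)\leq\sum_{t\geq1}\delta_t^2+\sum_{\substack{s\text{ in memory}\\D(\f,x_s)<\rho_s}}\rho_s^2.
\]
The first series converges. At most $CL/R$ dyadic cubes of side $R\leq\sqrt d$ lie within $2R$ of $\f$. By Lemma~\ref{lem:packing}, the second sum is at most $CL\sum_RR\,\lambda(R)^{2d+2}\leq C'L$. Taking the infimum over $\f$,
\begin{equation}\label{eq:u}
\sum_{t=1}^Tu_t^2\leq S_T+CL.
\end{equation}

The curve $\hat\f_t$ passes through the origin and serves the records in memory, so $D(\hat\f_t,x_t)\leq\rho_t$. Hence
\[
\Delta(\hat\f_t,x_t)\leq u_t^2+2\rho_t(\rho_t-u_t)\leq u_t^2+\min\Big(\frac{4u_t^2}{J_t},\,2\sqrt d\,2^{-J_t}\Big).
\]
Both statements follow by summing over $t$ and using \eqref{eq:u}. In case (i) we use $2^{-J_t}\leq t^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor L\rfloor$ and $J=\lceil(4000\alpha)^2\rceil$, and put $\theta_j=2^{-j}/(32n)$ for $1\leq j\leq J$. We work in the plane of the first two coordinates; the learner's curves may leave this plane. For $0\leq i<n$, let $\ell_i$ be the horizontal line at height $i/(8n)$. The \emph{test points} are
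\[
x(i,j,s)=\Big(s,\ \frac{i}{8n}+\theta_j,\ 0,\dots,0\Big),\qquad s\in[0,1/8].
\]
Let $\f_j$ run back and forth through the $2n$ horizontal segments over $[0,1/8]$ at heights $i/(8n)$ and $i/(8n)+\theta_j$, from bottom to top. It has $4n-1$ segments and length at most $n/4+1/8\leq L$. Put $\bar\Delta=J^{-1}\sum_j\Delta(\f_j,\cdot)$. All these curves pass within $\theta_j$ of $x(i,j,s)$, and $\f_j$ passes through it. So
\[
\bar\Delta(x(i,j,s))\leq(1-1/J)\,\theta_j^2.
\]

We claim that every $\g\in\F_{\alpha L}$ has a test point with $\Delta(\g,x(i,j,s))>(1-\frac1{2J})\theta_j^2$. Suppose not. Fix a test point, let $z$ be a nearest point of $\g$, and let $h$ be the distance from $z$ to $\ell_i$. Then $(z_1-s)^2+(\theta_j-h)^2\leq(1-\frac1{2J})\theta_j^2$, whence
\[
\frac{\theta_j}{4J}\leq h\leq2\theta_j,\qquad|z_1-s|\leq\sqrt{2\theta_jh}.
\]
Let $H_i(t)$ be the distance from $\g(t)$ to $\ell_i$, and let $g_1(t)$ be the first coordinate of $\g(t)$. By \eqref{eq:time}, $\g$ spends time at least $h/2$ within $h/2$ of $z$. During that time $h/2\leq H_i\leq3h/2$. Therefore
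\[
\frac13\leq\int_0^{\alpha L}\frac1{H_i(t)}\,\mathbf 1\Big\{\frac{\theta_j}{8J}\leq H_i(t)\leq3\theta_j,\ \ |g_1(t)-s|\leq4\sqrt{\theta_jH_i(t)}\Big\}\,\mathrm dt.
\]
Integrating over $s$ and summing over $i$ and $j$ gives
\[
\frac{nJ}{24}\leq\int_0^{\alpha L}\sum_{i,j}8\sqrt{\frac{\theta_j}{H_i(t)}}\;\mathbf 1\Big\{\frac{\theta_j}{8J}\leq H_i(t)\leq3\theta_j\Big\}\,\mathrm dt.
\]
For each $t$, at most one index $i$ contributes, because $6\theta_1<1/(8n)$. The sum over $j$ is geometric, with ratio $2^{-1/2}$ and largest term at most $8\sqrt{8J}$, so it is at most $80\sqrt J$. Since $L\leq2n$, we find $\sqrt J\leq3840\alpha$. This contradicts the choice of $J$ and proves the claim.

At the test point $x$ given by the claim,
\begin{equation}\label{eq:lower}
\Delta(\g,x)\geq\Big(1+\frac1{4J}\Big)\bar\Delta(x)+\frac{\theta_J^2}{4J}
\geq\Big(1+\frac c{\alpha^2}\Big)\bar\Delta(x)+L^{-2}\e^{-C\alpha^2}.
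\end{equation}
Choose $x_t$ to be such a point for $\g=\hat\f_t$. We conclude by summing over $t$, since $\sum_t\bar\Delta(x_t)\geq\min_j\sum_t\Delta(\f_j,x_t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jensen}]
Projecting the curves onto $[0,1]^d$ increases neither their lengths nor their losses, so we may assume that they lie in this cube. Let $J=(\alpha/C_\star)^2$ and $\bar D(x)=\int D(\f,x)\,\pi(\mathrm d\f)\leq\sqrt d$. For $\eta>0$, and for $x$ in a finite $\eta$-net of the cube, put
\[
\rho(x)=\bar D(x)+\min\big(2\bar D(x)/J,\,2^{-J}\big)+\eta.
\]
Apply Proposition~\ref{prop:main} to the records $(x,\rho(x))$ with $\rho(x)\leq\sqrt d$. Since $u_J(\rho(x))\geq\bar D(x)$, integrating \eqref{eq:main} against $\pi$ gives $\Len(\g)\leq\alpha L$. Since $\g$ contains the origin, $D(\g,x)\leq\rho(x)$ on the whole net. As $\eta\to0$, the Arzel\`a--Ascoli theorem provides a curve $\g\in\F_{\alpha L}$ with
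\[
D(\g,\cdot)\leq\bar D+\min(2\bar D/J,2^{-J})\qquad\text{on }[0,1]^d.
\]
It remains to square this inequality and to use $\bar D^2\leq\bar\Delta$.
\end{proof}

For the running time, we use a result of \citet{HLT}. \emph{In a graph with $n$ vertices and initially no edge, a minimum spanning forest can be maintained deterministically under insertions and deletions of edges, in amortized time $\mathcal{O}((\ln n)^4)$ per update.}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We rebuild all data structures, keeping the credits, whenever $t$ is a power of two. These are the only rounds at which $J_t$ can change. Each record is inserted once, deleted at most once, and reinserted at most $C\ln(T+2)$ times. So it suffices to bound the amortized cost of one insertion or deletion.

\emph{Skeleton points.} Between two rebuildings, we only use dyadic cubes with sides between $c\delta_t/J_t$ and $C$. They form $m\leq C\ln(J_t(t+2))$ levels. For each occupied cube we store, in balanced search trees, its records if it is a block, the number of smaller blocks it contains, and the points of $Z$ it contains. An update creates or destroys at most one block. This changes the leaf status of at most $C$ blocks per level, hence at most $Cm$ points of $Z$. Each such change affects one cube per level.

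\emph{Tufts and weights.} For a block of side $R$, these depend only on its records, on its leaf status, and on the points of $Z_R$ within distance $CR$. There are at most $CJ_t^d$ such points, and at most $Cm^{2d+2}$ records by Lemma~\ref{lem:packing}. An update therefore affects at most $Cm^2$ blocks. Each of them is recomputed by brute force in $(mJ_t)^{\mathcal{O}(d)}$ operations. The same bound covers the computation of $\rho_t$, which inspects one block per level.

\emph{Tree.} We use the usual spanner built on separated pairs of cubes \citep{CK}. At each level, of side $s$, join the lexicographically first points of $Z$ in two cubes if these points are at distance at most $20\sqrt d\,s$. We check by induction on distances that any two points $v,v'\in Z$ at distance $h$ are joined by a path of length at most $2h$. Since $h\geq\delta_t/2$, there is a level whose cubes have diameter in $(h/16,h/8]$. The first points of the cubes of $v$ and $v'$ at that level are joined by an edge of length at most $5h/4$. By induction, they are joined to $v$ and $v'$ by paths of length at most $h/4$.

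A minimum spanning tree of this graph is thus an admissible choice of $\Tr$. An update changes at most $Cm^2$ edges of the graph, and we maintain the tree by the result of \citet{HLT}. At each vertex, a circular list of the incident tree edges and tufts determines the walk $\g$. These lists and the total length are updated at logarithmic cost per change.

\emph{Credits.} We keep one clock, which runs only during the loop, and a priority queue of the times at which the credits will reach zero at their current rates. An entry changes only when its record is inserted, deleted or given a new weight. This proves the bound on the running time.

\emph{Size.} At the output of round $t$, each block of side $R$ lies within $2R$ of $\hat\f_t$, so there are at most $C\sqrt{J_t}L/R$ of them. Summing over $R>\delta_t/2$ and using Lemma~\ref{lem:packing} bounds the number of records. Each record accounts for at most one point of $Z$ and two tufts, hence for at most $C$ segments.
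\end{proof}

\end{document}
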